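\documentclass[preprint,11pt]{elsarticle}
\biboptions{compress}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newdefinition{ass}{Assumption}
\newdefinition{rem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wl}{\underline{w}}
\newcommand{\wu}{\overline{w}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{Learning Nash equilibria when bandit feedback is lost not at random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies repeated concave games in which a player's only feedback is a noisy value of its own utility. The probability that this value is delivered depends, in an unknown way, on the value itself and on the actions of all players. We first treat separable losses, for which the delivery probability is a function of the actions times a function of the value. For unknown log-concave noise we give an uncoupled algorithm, Comparison Gradient Play with continuation (CGP-c), whose actions converge almost surely to the Nash equilibrium of every strictly monotone game. In strongly monotone games it attains the mean square rate $\bigO(k^{-1/2})$, which is optimal even when nothing is lost. We then determine the cost of dropping separability. If the delivery probability is only known to exceed a constant and the noise density is proportional to $e^{-|y|^{\alpha}}$, the optimal rate is $(\log k)^{-(1-1/\alpha)}$. Under Laplace noise no learning rule is consistent, however small the permitted loss probability. A resource market in fog computing illustrates the assumptions.
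\end{abstract}
\end{frontmatter}

\section{Introduction}

Agents that share a network or a market often have to act without a model of their utilities. They try an action, observe how well it did, and adjust. When several agents do so at once, the process is a repeated game with \textit{bandit feedback}, and the basic question is whether play approaches a Nash equilibrium.

For monotone games the answer is well understood if the feedback always arrives. Using the single-point gradient estimate of \cite{spall,flaxman}, the work \cite{bravo} proved almost sure convergence in strictly monotone games, and the mean square rate $\bigO(k^{-1/3})$ in strongly monotone games. The exponent was improved to $1/2$ in \cite{ba,dfr}, and \cite{tang} removed a second-order smoothness condition used in \cite{dfr}. With noisy utilities, $1/2$ is also the best exponent for a single agent \cite{shamir}. Delayed rewards are treated in \cite{heliou} and asynchronous updates in \cite{wang}.

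Feedback may also be lost. Lost gradients were studied in \cite{zhou}. The starting point of the present paper is the work of Liu, Lei, Yi and Hong \cite{liu} on lost utility values. Their algorithm OGD-lb skips the update whenever the value is missing. They give almost sure convergence in strictly monotone games, and a rate of at best $\bigO(k^{-1/3})$ in strongly monotone games with known loss probabilities. In their model every loss is decided by an independent coin with a fixed bias.

Two causes of loss named in \cite{liu} are unreliable channels and privacy protection, and neither need behave like such a coin. In fog computing, a link fails more often when the providers load it heavily, and a privacy filter withholds a report because of what the report says. In statistical language the feedback is then \textit{missing not at random} \cite{rubin}. We therefore ask: \textit{can the players still learn the equilibrium when the loss depends on what is lost, and how fast?}

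There are two obstacles. The first is statistical: the delivered values are a biased sample, and the bias changes with the actions. Comparing observations in pairs is a classical response to truncation and to separable selection in regression \cite{bcy,liang}, and we borrow this idea. It recovers each player's gradient up to an unknown positive factor that depends on the player and on the action profile. The second obstacle is specific to games. Such factors do no harm when there is a potential; see \cite{barakat} for learning from pairwise preferences in ordinal potential games. In general, however, varying learning speeds can change the stability of gradient play \cite{wolf}. We show that the factors produced by lost feedback can keep play away from the equilibrium of a strongly monotone game.

Our remedy is to shrink the action sets to a point and reopen them slowly. Play then follows the equilibrium of the restricted game so closely that the unknown factors are almost constant. Continuation \cite{allgower} and proximal regularization \cite{rockafellar} are standard tools, and regularization was applied to bandit games in \cite{tk}. Here they serve to neutralize factors that no player knows. The contributions are the following.
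\begin{enumerate}[1)]
\item For separable losses and log-concave noise, we give an algorithm that converges almost surely in every strictly monotone game. It needs no knowledge of the utilities, the noise law or the loss mechanism. Under Gaussian noise, whole ranges of values may be withheld with certainty.
\item In strongly monotone games the algorithm attains the optimal rate $\bigO(k^{-1/2})$ once one parameter is large enough. Without any tuning, the rate is worse by a factor that grows as slowly as desired. We are not aware of an earlier guarantee for monotone games under value-dependent loss.
\item For non-separable losses and noise density proportional to $e^{-|y|^\alpha}$, we prove matching upper and lower bounds of order $(\log k)^{-(1-1/\alpha)}$. This part builds on the realisable contamination model of \cite{ma}, where a logarithmic rate was found for estimating a Gaussian mean.
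\end{enumerate}

Section~\ref{sec:form} sets up the game, and Section~\ref{sec:alg} describes the losses and the algorithm. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:fog} treats the fog computing example, and Section~\ref{sec:concl} concludes.

\textit{Notations:} Subscripts refer to players, and superscripts on actions refer to time. The norm $\|\cdot\|$ is Euclidean and $P_{\X}$ is the projection onto $\X$. The letter $C$ denotes a finite constant that may change from line to line. Like the constants in $\bigO(\cdot)$, it may depend on the game, the noise and the loss mechanism, but not on time.

\section{Problem formulation}\label{sec:form}

\subsection{Repeated Concave Games}

There are $N$ players. Player $i$ has an action set $\A_i\subset\R^{d_i}$ and a utility $u_i:\A\to\R$, where $\A=\prod_i\A_i$ has diameter $D$. Write $g_i=\nabla_{a_i}u_i$ and $g=(g_1,\dots,g_N)$.

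\begin{ass}\label{ass:game}
Each $\A_i$ is compact and convex, and contains a ball with center $c_i$ and radius $r_i>0$ known to player $i$. Each $u_i$ is Lipschitz on $\A$, and is concave and continuously differentiable in $a_i$. The map $g$ is $L$-Lipschitz.
\end{ass}

\begin{ass}\label{ass:mono}
The game is strictly monotone: $\ip{g(a)-g(a')}{a-a'}<0$ for all distinct $a,a'\in\A$.
\end{ass}

The game is $\beta$-\textit{strongly monotone} if this inner product is at most $-\beta\|a-a'\|^2$, with $\beta>0$. We then put $\kappa=L/\beta$.

Let $\X=\prod_i\X_i\subseteq\A$ be a product of nonempty compact convex sets. The game restricted to $\X$ has a unique Nash equilibrium $x$, characterized by
\begin{equation}\label{eq:vi}
\ip{g_i(x)}{y_i-x_i}\le 0\qquad\text{for all $i$ and all $y_i\in\X_i$};
\end{equation}
see \cite{fp}. For $\X=\A$ we denote it by $a^*$.

\subsection{Performance Measures}

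In round $k=1,2,\dots$ the players apply a profile $\hat a^k\in\A$. They share the round counter, but they do not communicate or see each other's actions. We study the distance $\|\hat a^k-a^*\|$, so exploration counts as error. We also consider the regret
\[
\mathcal{R}eg^{(i)}(K)=\max_{y_i\in\A_i}\sum_{k=1}^K\bigl[u_i(y_i,\hat a_{-i}^k)-u_i(\hat a^k)\bigr].
\]

\section{Online learning with informative losses}\label{sec:alg}

\subsection{Informative Losses}

Round $k$ generates the report $Y_i^k=u_i(\hat a^k)+\xi_i^k$ for player $i$, where the noise $\xi_i^k$ has density $f_i$. The report is delivered if $I_i^k=1$ and lost if $I_i^k=0$. Let $\mathcal F_k$ be generated by the earlier rounds and by all random draws of the players up to the choice of $\hat a^k$. We assume
\begin{equation}\label{eq:model}
\Prob\bigl(I_i^k=1,\ Y_i^k\in dy\mid\mathcal F_k\bigr)=p_i(\hat a^k,y)\,f_i\bigl(y-u_i(\hat a^k)\bigr)\,dy
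\end{equation}
for an unknown measurable \textit{delivery probability} $p_i:\A\times\R\to[0,1]$. Within a round, the noises and losses of different players may be arbitrarily dependent.

Our main case is that of a report that must pass two independent filters, one reacting to the actions and one to the content.

\begin{ass}\label{ass:sep}
For each player $i$:
\begin{enumerate}[i)]
\item $p_i(a,y)=q_i(a)s_i(y)$, where $q_i:\A\to(0,1]$ is Lipschitz and $s_i:\R\to[0,1]$ is measurable;
\item $f_i$ is positive and log-concave, and its right derivative $f_i'$ has bounded variation;
\item either $s_i>0$ everywhere, or $f_i$ is strictly log-concave and $s_i$ is not almost everywhere zero.
\end{enumerate}
\end{ass}

Condition ii) holds for Gaussian, logistic and Laplace noise, and for all densities proportional to $e^{-|y|^\alpha}$ with $\alpha\ge1$. The players know none of $q_i$, $s_i$, $f_i$.

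\begin{rem}\label{rem:exact}
If utilities are reported exactly, as in \cite{liu}, then every positive Lipschitz $p_i(a,y)$ is covered. Let each player add its own standard Gaussian variable to each delivered value. Assumption~\ref{ass:sep} then holds with $q_i(a)=p_i(a,u_i(a))$ and $s_i\equiv1$.
\end{rem}

\begin{rem}
Skipping lost rounds is no longer enough. In the mean, OGD-lb follows the smoothed gradient of $\E[I_iY_i\mid a]$, and not that of $u_i$. Take one player with $\A=[-1,1]$, $u(a)=1-a^2$, centered noise and $p(a,y)=(4+a)/5$. The function being maximized is then $(4+a)(1-a^2)/5$, whose derivative at $a^*=0$ is not zero.
\end{rem}

\subsection{Learning Process}

A \textit{step} takes two rounds. Let $a$ be the intended profile and $\delta\in(0,1]$. Player $i$ draws $\lambda_i,\lambda_i'$ independently and uniformly from the unit sphere of $\R^{d_i}$, and plays in turn
\begin{equation}\label{eq:play}
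\hat a_i=(1-\delta)a_i+\delta(c_i+r_i\lambda_i),\qquad
\hat a_i'=(1-\delta)a_i+\delta(c_i+r_i\lambda_i').
\end{equation}
This is the feasibility adjustment of \cite{bravo,liu}. Both profiles lie in $\A$, within $\delta D$ of $a$. With $(I_i,Y_i)$ and $(I_i',Y_i')$ the outcomes of the two rounds, the player forms
\begin{equation}\label{eq:est}
\hat g_i=\frac{d_i}{2\delta r_i}\,I_iI_i'\,\sgn(Y_i-Y_i')\,(\lambda_i-\lambda_i').
\end{equation}
This vector points toward the better trial if both reports arrive, and is zero otherwise. By Lemma~\ref{lem:mean} below, its mean is $w_i(a)g_i(a)+\bigO(\delta)$ for an unknown positive function $w_i$.

Algorithm~\ref{alg} groups the steps into \textit{blocks}, the blocks into \textit{phases}, and the phases into \textit{epochs}. An epoch begins by shrinking each action set to the current action. Each phase enlarges the set a little, until the last phase restores it. Within a phase, a pull toward the starting point of the phase may be applied and then relaxed block by block.

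\begin{algorithm}[ht]
\caption{CGP-c, as run by player $i$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE integers $M_m\ge1$, numbers $\tau_m\ge1$, finite lists $\mathcal E_m$ of nonnegative numbers
\STATE choose $a_i\in\A_i$
\FOR{epoch $m=1,2,\dots$}
\STATE $n\leftarrow2^m$, \ $\delta\leftarrow n^{-1/4}$, \ $\gamma\leftarrow\tau_m/n$, \ $o_i\leftarrow a_i$
\FOR{phase $j=1,\dots,M_m$}
\STATE $\X_i\leftarrow o_i+(j/M_m)(\A_i-o_i)$, \ $b_i\leftarrow a_i$
\FOR{each $\epsilon$ in $\mathcal E_m$, in order (one block)}
\FOR{$n$ steps}
\STATE play \eqref{eq:play} and form \eqref{eq:est}
\STATE $a_i\leftarrow P_{\X_i}\bigl(a_i+\gamma[\hat g_i-\epsilon(a_i-b_i)]\bigr)$
\ENDFOR
\ENDFOR
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The sets $\X_i$ increase during an epoch, so $a_i,b_i\in\X_i$ at all times. All players follow the same one of two schedules.
\begin{itemize}
\item \textbf{(Schedule A)} $M_m=m$, $\tau_m=m^2$, and $\mathcal E_m=(m^2/l)_{l=1,\dots,m^3}$.
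\item \textbf{(Schedule B)} $M_m$ is nondecreasing, $\tau_m=M_m$, and $\mathcal E_m=(0)$.
\end{itemize}

\section{Main Results}\label{sec:main}

\subsection{Convergence Analysis}

We first show that the estimate \eqref{eq:est} does not suffice by itself.

\begin{proposition}[Failure without continuation]\label{prop:fail}
There are a strongly monotone two-player quadratic game and constants $C,\delta_0>0$ with the following property. Let the noise be standard Gaussian, and let exactly the positive reports be delivered. Run
$a^{t+1}=P_{\A}(a^t+\gamma_t\hat g^t)$
with the estimate \eqref{eq:est} and deterministic parameters $\gamma_t>0$, $\delta_t\le\delta_0$, from any point of norm at least $1$. Then
\[
\Prob(a^t\to a^*)\le C\sum_t\gamma_t^2/\delta_t^2 .
\]
\end{proposition}

The usual step-size conditions \cite{bravo,liu} make this sum finite. Scaling down such step-sizes therefore makes convergence as unlikely as one wishes. Continuation removes the problem.

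\begin{theorem}[Almost sure convergence]\label{thm:as}
Let Assumptions~\ref{ass:game}--\ref{ass:sep} hold. Under Algorithm~\ref{alg} with Schedule~A, $\hat a^k\to a^*$ with probability $1$.
\end{theorem}

\subsection{Rate Analysis}

\begin{theorem}[Optimal mean square rate]\label{thm:rate}
Let Assumptions~\ref{ass:game} and~\ref{ass:sep} hold, and let the game be $\beta$-strongly monotone. Let $M_*$ be the constant in \eqref{eq:Mstar}. Run Algorithm~\ref{alg} with Schedule~B, where $M_*\le M_m\le m$ for all large $m$. Then $\hat a^k\to a^*$ with probability $1$, and
\[
\E\|\hat a^k-a^*\|^2=\bigO\bigl(M_{\lfloor\log_2k\rfloor}^{11/2}\;k^{-1/2}\bigr).
\]
In particular, every constant choice $M_m\equiv M\ge M_*$ gives the rate $\bigO(k^{-1/2})$.
\end{theorem}

If no bound on $M_*$ is available, one lets $M_m$ tend to infinity as slowly as desired. No rule can guarantee a better order than $k^{-1/2}$, even without losses; Remark~\ref{rem:half} recalls why.

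\begin{corollary}[Regret in self-play]\label{cor:regret}
In the setting of either theorem, $\limsup_K\mathcal{R}eg^{(i)}(K)/K\le0$ almost surely for each $i$. In Theorem~\ref{thm:rate} with constant $M_m$, one has $\E[\mathcal{R}eg^{(i)}(K)]\le\bigO(K^{3/4})$.
\end{corollary}

\begin{rem}
No such guarantee is possible against arbitrary opponents. Let $u_1=a_1a_2$ on $[-1,1]^2$ and $s_1\equiv1$. Fix $\sigma\in\{-1,1\}$ and let $q_1(a)=(3-\sigma a_2)/4$. Suppose player~2 independently plays $\sigma$ with probability $2/3$ and $-\sigma$ otherwise. For both values of $\sigma$, the three events ``delivered and $a_2=1$'', ``delivered and $a_2=-1$'' and ``lost'' have probability $1/3$ each. So the law of player~1's actions does not depend on $\sigma$. Its expected regret is at least $(K-\sigma\sum_k\E\hat a_1^k)/3$, which is at least $K/3$ for one value of $\sigma$.
\end{rem}

\subsection{Rates with Non-separable Losses}

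We now replace Assumption~\ref{ass:sep} by a lower bound on the delivery probability.

\begin{ass}\label{ass:floor}
For some $p\in(0,1)$ and $\alpha\ge1$, each player has $p_i(a,y)\ge p$ for all $a,y$, and $f_i(y)=f(y)\propto e^{-|y|^\alpha}$.
\end{ass}

\begin{theorem}[Minimax rate without separability]\label{thm:nonsep}
Fix $p\in(0,1)$ and $\alpha\ge1$.
\begin{enumerate}[i)]
\item If $\alpha>1$, there is an uncoupled rule, depending only on $\alpha$ and the action sets, such that in every $\beta$-strongly monotone game satisfying Assumptions~\ref{ass:game} and~\ref{ass:floor},
\[
\E\|\hat a^k-a^*\|^2\le C(\log k)^{-(1-1/\alpha)},\qquad k\ge2 .
\]
Here $C$ depends only on $\alpha,p,\beta,L$, the action sets with their balls, and a bound on the $|u_i|$.
\item There is $c>0$ such that the following holds for all large $k$. For every learning rule there is a one-player game on $[-1,1]$ with $\beta=1$, $L=3$ and $|u|\le2$, satisfying Assumptions~\ref{ass:game} and~\ref{ass:floor}, in which
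\[
\E|\hat a^k-a^*|^2\ge c(\log k)^{-(1-1/\alpha)} .
\]
\item If $\alpha=1$, there are two such games with different equilibria in which every rule produces the same law of play.
\end{enumerate}
\end{theorem}

For Gaussian noise, a separable mechanism may thus withhold most reports without changing the exponent $1/2$. A non-separable one that withholds each report with probability at most $0.01$ can slow learning to $(\log k)^{-1/2}$.

\section{Proof of Main Results}\label{sec:proof}

\subsection{Preliminary Analysis}

Assumptions~\ref{ass:game}--\ref{ass:sep} hold throughout this subsection. We begin with the mean of the estimate.

\begin{lemma}\label{lem:mean}
There are positive Lipschitz functions $w_i$ on $\A$ such that, for every intended profile $a$ and every $\delta\in(0,1]$,
\[
\|\E\hat g_i-w_i(a)g_i(a)\|\le C\delta,\qquad\|\hat g_i\|\le C/\delta .
\]
The expectation is conditional on everything before the step.
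\end{lemma}

\begin{proof}
The second bound is clear. For the first, drop the index $i$ from $f,s,q,u$ and set
\[
H(v,v')=\iint\sgn(y-y')\,s(y)s(y')f(y-v)f(y'-v')\,dy\,dy' .
\]
By symmetry $H(v,v)=0$. If $B$ is the total variation of $f'$, then $\|f'(\cdot-t)-f'\|_{L^1}\le B|t|$, and hence $\|f(\cdot-t)-f+tf'\|_{L^1}\le Bt^2/2$. Therefore
\begin{equation}\label{eq:H}
|H(v,v')-h(v')(v-v')|\le B(v-v')^2/2,
\end{equation}
where
\[
h(v)=-\iint\sgn(y-y')\,s(y)s(y')f'(y-v)f(y'-v)\,dy\,dy' .
\]
The function $h$ is Lipschitz with constant $B+\|f'\|_{L^1}^2$, and $\|f'\|_{L^1}=2\max f$ is finite.

By log-concavity, $\psi=-f'/f$ is nondecreasing. Exchanging $y$ and $y'$ and averaging gives
\begin{equation}\label{eq:h}
h(v)=\frac12\iint|\psi(y-v)-\psi(y'-v)|\,s(y)s(y')f(y-v)f(y'-v)\,dy\,dy' .
\end{equation}
Since $f$ is integrable, $\psi$ is not constant, and it is strictly increasing if $f$ is strictly log-concave. So $h>0$ in both cases of Assumption~\ref{ass:sep}~iii). Define
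\[
w_i(a)=q(a)^2h(u(a)).
\]
This function is positive and Lipschitz.

Apply \eqref{eq:model} to the second round of the step and then to the first. Using \eqref{eq:H} and $|u(\hat a)-u(\hat a')|\le C\delta$, we get
\begin{align*}
\E[I_iI_i'\sgn(Y_i-Y_i')\mid\lambda,\lambda']
&=q(\hat a)q(\hat a')H(u(\hat a),u(\hat a'))\\
&=w_i(a)\bigl(u(\hat a)-u(\hat a')\bigr)+\bigO(\delta^2).
\end{align*}
The vectors $\lambda,\lambda'$ are independent, centered and identically distributed. Thus
\[
\E\hat g_i=w_i(a)\frac{d_i}{\delta r_i}\E[u(\hat a)\lambda_i]+\bigO(\delta).
\]
Since $g_i$ is Lipschitz,
\[
u(\hat a)=u\bigl((1-\delta)a_i+\delta c_i,\hat a_{-i}\bigr)+\delta r_i\ip{g_i(a)}{\lambda_i}+\bigO(\delta^2).
\]
The first term is independent of $\lambda_i$, and $d_i\E[\lambda_i\lambda_i^\top]$ is the identity matrix. This yields the standard estimate
\begin{equation}\label{eq:spsa}
\frac{d_i}{\delta r_i}\E[u_i(\hat a)\lambda_i]=g_i(a)+\bigO(\delta),
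\end{equation}
which uses only Assumption~\ref{ass:game} and completes the proof.
\end{proof}

Fix positive constants $\wl,\wu,\Lambda$ such that, for all $i$ and all $a,z\in\A$,
\[
\wl\le w_i(a)\le\wu,\qquad|w_i(a)/w_i(z)-1|\le\Lambda\|a-z\| .
\]
Put $\omega=(\wu/\wl)^{1/2}$ and $G=\wu\max_{\A}\|g\|$. Freezing the factors at $z$ defines the inner product
\[
\ip{x}{y}_z=\sum_i\frac{\ip{x_i}{y_i}}{w_i(z)},\qquad\text{with}\qquad\frac{\|x\|^2}{\wu}\le\|x\|_z^2\le\frac{\|x\|^2}{\wl}.
\]

Next we describe the path that an epoch follows. For $o\in\A$ and $t\in[0,1]$, let $x(o,t)$ be the equilibrium of the game restricted to $o+t(\A-o)$.

\begin{lemma}\label{lem:path}
The map $x$ is continuous on $\A\times[0,1]$, with $x(o,0)=o$ and $x(o,1)=x(a^*,t)=a^*$. If the game is $\beta$-strongly monotone, then
\[
\|x(o,t)-x(o,t')\|\le(1+\kappa)D|t-t'|,\qquad\|x(o,t)-a^*\|\le(1+\kappa)\|o-a^*\| .
\]
\end{lemma}

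\begin{proof}
The three special values follow from \eqref{eq:vi}. The point $x=x(o,t)$ is characterized by $x\in o+t(\A-o)$ and $\ip{g(x)}{o+t(y-o)-x}\le0$ for all $y\in\A$. These conditions are closed in $(o,t,x)$. Uniqueness and compactness then give continuity.

Now let $t'<t$, $x=x(o,t)$, $x'=x(o,t')$ and $\tilde x=o+(t'/t)(x-o)$. The point $x$ maximizes the linear function $\ip{g(x)}{\cdot}$ over the larger set, so $\tilde x$ maximizes it over the smaller one. Thus $\ip{g(x)}{x'-\tilde x}\le0\le\ip{g(x')}{x'-\tilde x}$, and
\[
\beta\|x'-\tilde x\|^2\le\ip{g(\tilde x)-g(x')}{x'-\tilde x}\le\ip{g(\tilde x)-g(x)}{x'-\tilde x}\le L\|\tilde x-x\|\,\|x'-\tilde x\| .
\]
Hence $\|x'-x\|\le(1+\kappa)\|\tilde x-x\|=(1+\kappa)(1-t'/t)\|x-o\|$. The first bound follows from $\|x-o\|\le tD$, and the second from the case $t=1$.
\end{proof}

A block is specified by $(\X,b,\epsilon)$. Up to $\bigO(\delta)$, its mean update direction is
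\[
v_i(a)=w_i(a)g_i(a)-\epsilon(a_i-b_i).
\]
Call $z\in\X$ a \textit{rest point} if $\ip{v_i(z)}{y_i-z_i}\le0$ for all $i$ and $y_i\in\X_i$. Rest points exist by Brouwer's theorem, applied to $a\mapsto P_{\X}(a+v(a))$. Call $z\in\X$ $(\mu,\rho)$-\textit{attracting} if
\[
\ip{v(a)}{a-z}_z\le-\mu\|a-z\|_z^2\qquad\text{for all $a\in\X$ with $\|a-z\|\le\rho$}.
\]
Finally, set $\rho_0=1/(2\Lambda\omega^2)$ and
\[
\phi(\epsilon)=\max\bigl\{\|a-a'\|:\ a,a'\in\A,\ \ip{g(a)-g(a')}{a'-a}\le\epsilon D^2/\wl\bigr\}.
\]
Strict monotonicity and compactness imply that $\phi(\epsilon)\to0$ as $\epsilon\to0$.

\begin{lemma}\label{lem:rest}
Let $x$ be the equilibrium of the game restricted to $\X$, and let $b\in\X$.
\begin{enumerate}[i)]
\item If the game is $\beta$-strongly monotone and $\epsilon=0$, then $x$ is $\bigl(\frac{\beta\wl}{2},\frac{1}{2\Lambda\kappa}\bigr)$-attracting.
\item Let $\epsilon>0$ and $\|b-x\|\le\rho_0$. Every rest point $z$ is $\bigl(\frac{\epsilon}{4},\frac{\epsilon}{4\Lambda L\wu}\bigr)$-attracting, and
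\[
\|z-b\|\le\min\{\omega\|x-b\|,\,G/\epsilon\},\qquad\|z-x\|\le\phi(\epsilon).
\]
If $z'$ is a rest point for $(\X,b,\epsilon')$ with $0<\epsilon'<\epsilon$, then
\[
\|z'-z\|\le2\omega^2G\,(1/\epsilon'-1/\epsilon).
\]
\end{enumerate}
\end{lemma}

It will be essential that $\rho_0$ does not depend on $\epsilon$.

\begin{proof}
Let $z$ be a rest point and $a\in\X$. Put $e=a-z$ and $\chi_i=w_i(a)/w_i(z)$. For every $y\in\A$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:aux}
\sum_i\frac{|\chi_i-1|\,|\ip{z_i-b_i}{e_i}|}{w_i(y)}\le\Lambda\|e\|\,\|z-b\|_y\|e\|_y\le\Lambda\omega\|z-b\|\,\|e\|_y^2 .
\end{equation}
We have the identity
\[
v_i(a)=\chi_iv_i(z)+w_i(a)\bigl(g_i(a)-g_i(z)\bigr)-\epsilon e_i+\epsilon(\chi_i-1)(z_i-b_i).
\]
Take its inner product with $e_i/w_i(z)$ and sum over $i$. The first term contributes at most $0$, player by player. The second contributes $\sum_i\chi_i\ip{g_i(a)-g_i(z)}{e_i}$. Using \eqref{eq:aux} for the last term, we obtain
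\begin{equation}\label{eq:key}
\ip{v(a)}{e}_z\le\ip{g(a)-g(z)}{e}+\Lambda L\|e\|^3-\epsilon\bigl(1-\Lambda\omega\|z-b\|\bigr)\|e\|_z^2 .
\end{equation}

i) For $\epsilon=0$, the point $z=x$ is a rest point by \eqref{eq:vi}. If $\|e\|\le1/(2\Lambda\kappa)$, the right side of \eqref{eq:key} is at most $-\beta\|e\|^2/2\le-\beta\wl\|e\|_z^2/2$.

ii) Taking $y=b$ in the definition of a rest point gives $\epsilon\|z-b\|\le G$. Taking $y=x$ gives $\ip{v(z)}{x-z}_z\le0$. Together with monotonicity and \eqref{eq:vi}, this shows
\[
0\le\ip{g(z)-g(x)}{x-z}\le\ip{g(z)}{x-z}\le\epsilon\ip{z-b}{x-z}_z\le\epsilon D^2/\wl .
\]
Hence $\|z-x\|\le\phi(\epsilon)$. The chain also gives $\ip{z-b}{x-z}_z\ge0$, so $\|z-b\|_z\le\|x-b\|_z$ and $\|z-b\|\le\omega\|x-b\|$. In particular $\Lambda\omega\|z-b\|\le1/2$. Then \eqref{eq:key} becomes
\[
\ip{v(a)}{e}_z\le(\Lambda L\wu\|e\|-\epsilon/2)\|e\|_z^2,
\]
which is the claimed attraction.

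For the last claim take $a=z'$, so that $e=z'-z$. The two rest point conditions and monotonicity give
\[
\epsilon'\ip{z'-b}{e}_{z'}\le\ip{g(z')}{e}\le\ip{g(z)}{e}\le\epsilon\ip{z-b}{e}_z .
\]
Writing $z'-b=e+(z-b)$, we find
\[
\epsilon'\|e\|_{z'}^2\le(\epsilon-\epsilon')\ip{z-b}{e}_z+\epsilon'\bigl[\ip{z-b}{e}_z-\ip{z-b}{e}_{z'}\bigr].
\]
By \eqref{eq:aux} with $y=z'$, the bracket is at most $\|e\|_{z'}^2/2$. Therefore
\[
\frac{\epsilon'\|e\|^2}{2\wu}\le\frac{(\epsilon-\epsilon')G\|e\|}{\epsilon\wl},
\]
and the claim follows.
\end{proof}

The last lemma collects all the randomness of a block in one variable.

\begin{lemma}\label{lem:block}
Consider a block with iterates $a^0,\dots,a^n$, where $\delta=n^{-1/4}$, $\gamma=\tau/n$, $\tau\ge1$ and $0\le\epsilon\le1/\delta$. Let $z\in\X$ be measurable with respect to the history before the block. There is a random variable $Z\ge0$ with $\E Z^2\le C\tau^4\delta^2$ that has the following property. Whenever $z$ is $(\mu,\rho)$-attracting, $0<\gamma\mu\le1$ and $\omega\|a^0-z\|+Z\le\rho$, we have
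\begin{equation}\label{eq:block}
\|a^t-z\|\le\omega\exp(-\mu\gamma t)\|a^0-z\|+Z,\qquad0\le t\le n .
\end{equation}
\end{lemma}

\begin{proof}
Put $e^t=a^t-z$, $\hat v^t=\hat g^t-\epsilon(a^t-b)$ and $R_t=(\|e^t\|_z^2+\delta^2)^{1/2}$. Let $\E_t$ be the expectation conditional on everything before step $t$. By Lemma~\ref{lem:mean}, $\|\hat v^t\|\le C/\delta$ and $\|\E_t\hat v^t-v(a^t)\|\le C\delta$. Hence
\[
\zeta_t=\ip{\hat v^t-\E_t\hat v^t}{e^t}_z/R_t
\]
is a martingale difference sequence with $|\zeta_t|\le C/\delta$. By Doob's inequality, $Q=\max_{t\le n}|\gamma\sum_{s<t}\zeta_s|$ satisfies
\[
\E Q^2\le Cn\gamma^2/\delta^2=C\tau^2\delta^2 .
\]

The projection acts on each player separately, so it is nonexpansive for $\|\cdot\|_z$. Since $R_{t+1}-R_t\le(R_{t+1}^2-R_t^2)/(2R_t)$, we obtain
\[
R_{t+1}\le R_t+\gamma\frac{\ip{\hat v^t}{e^t}_z}{R_t}+\gamma^2\frac{\|\hat v^t\|_z^2}{2R_t}.
\]
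As $R_t\ge\delta$ and $\gamma=\tau\delta^4$, the last term is at most $C\gamma\tau\delta$. If $z$ is $(\mu,\rho)$-attracting and $\|e^t\|\le\rho$, then
\[
\ip{v(a^t)}{e^t}_z/R_t\le-\mu(R_t^2-\delta^2)/R_t\le-\mu(R_t-\delta).
\]
In that case, for a constant $C_0$,
\begin{equation}\label{eq:rec}
R_{t+1}-\delta\le(1-\gamma\mu)(R_t-\delta)+\gamma\zeta_t+C_0\gamma\tau\delta .
\end{equation}

Define $Z=\wu^{1/2}(2Q+C_0\tau^2\delta+\delta)$, which has the stated second moment. We prove \eqref{eq:block} by induction; it is clear for $t=0$. If it holds before time $t$, then $\|e^s\|\le\rho$ for all $s<t$, so \eqref{eq:rec} can be unrolled up to $t$. The weights $(1-\gamma\mu)^{t-1-s}$ are monotone in $s$ and lie in $[0,1]$. Summation by parts therefore bounds the weighted sum of the $\gamma\zeta_s$ by $2Q$. Since $R_0-\delta\le\|e^0\|_z$, we get
\[
\|e^t\|_z\le R_t\le(1-\gamma\mu)^t\|e^0\|_z+2Q+C_0\tau^2\delta+\delta .
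\]
Returning to the Euclidean norm gives \eqref{eq:block}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}

\begin{proof}
On $\A=[-2,2]^2$ take
\[
u_1=-a_1a_2-\beta a_1^2/2,\qquad u_2=a_1a_2-\beta a_2^2/2 .
\]
This game is $\beta$-strongly monotone with $a^*=0$. Assumption~\ref{ass:sep} holds with $q_i\equiv1$ and $s_i(y)=\mathbf 1\{y>0\}$. By \eqref{eq:h}, $w_i=h(u_i)$ with
\[
h(v)=\frac12\int_{-v}^{\infty}\!\int_{-v}^{\infty}|y-y'|f(y)f(y')\,dy\,dy',
\]
which is strictly increasing. Let $F=(w_1g_1,w_2g_2)$, and let $\vartheta$ be the polar angle of $a$. For $\beta=0$,
\begin{align*}
\ip{\nabla\log\|a\|}{F}&=a_1a_2\,[h(a_1a_2)-h(-a_1a_2)]/\|a\|^2,\\
\ip{\nabla\vartheta}{F}&=[h(a_1a_2)a_1^2+h(-a_1a_2)a_2^2]/\|a\|^2>0 .
\end{align*}
The first expression is nonnegative and vanishes only on the axes.

Let $V=\log\|a\|+\sigma\sin4\vartheta$ with $\sigma\in(0,1]$, and let $\mathcal K=\{e^{-3}\le\|a\|\le1\}$. Where $\cos4\vartheta>0$, we have $\ip{\nabla V}{F}>0$. The rest of $\mathcal K$ is compact and avoids the axes, so the same holds there once $\sigma$ is small. By continuity we can fix $\beta>0$ such that $\ip{\nabla V}{F}$ still has a positive minimum on $\mathcal K$. By Lemma~\ref{lem:mean}, there is then $\delta_0>0$ such that $\ip{\nabla V}{\E\hat g}\ge0$ on $\mathcal K$ for all $\delta\le\delta_0$.

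Choose a smooth nonincreasing function $\Psi$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $U=\Psi(V)$ and $U(0)=1$. Then $U$ is smooth on $\R^2$, equals $1$ for $\|a\|\le e^{-3}$, and vanishes for $\|a\|\ge1$. In particular $U\circ P_{\A}=U$. Moreover $\ip{\nabla U}{\E\hat g}\le0$ on all of $\A$. Taylor's formula gives
\[
\E U(a^{t+1})\le\E U(a^t)+C\gamma_t^2/\delta_t^2 .
\]
The initial value of $U$ is $0$, and $U(a^t)\to1$ on the event $\{a^t\to0\}$. Fatou's lemma completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:as}}

\begin{proof}
Attach to each block its lexicographically smallest rest point, which is a measurable choice. Epoch $m$ has $m^4$ blocks, each with $\tau=m^2$ and $1/m\le\epsilon\le m^2$. For large $m$ we have $m^2\le1/\delta=2^{m/4}$, so Lemma~\ref{lem:block} supplies a variable $Z$ for each block. By Markov's inequality, the probability that one of them exceeds $m^{-2}$ is at most $Cm^{16}2^{-m/2}$. This is summable. Almost surely, therefore, $Z\le m^{-2}$ in every block of every sufficiently late epoch.

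Fix such an epoch, with starting point $o$, and put $x^j=x(o,j/m)$. The further largeness conditions on $m$ below are deterministic and do not depend on $o$.

\textit{One phase.} Suppose that phase $j$ starts at $b$ with $\|b-x^j\|\le\rho_0$. Let $z^l$ be the rest point attached to its $l$th block, for which $1/\epsilon=l/m^2$. Put $z^0=b$ and $C_1=2\omega^2G$. By Lemma~\ref{lem:rest}~ii), for $l\ge1$ we have $\|z^l-z^{l-1}\|\le C_1m^{-2}$, and $z^l$ is $(\mu,\rho)$-attracting with
\[
\mu=\frac1{4m},\qquad\rho=\frac{1}{4m\Lambda L\wu}.
\]

We claim that block $l$ starts within $2m^{-2}$ of $z^{l-1}$ and ends within $2m^{-2}$ of $z^l$. The first block starts at $z^0$. If block $l$ starts as claimed, it starts within $(2+C_1)m^{-2}$ of $z^l$. Let $C_2=\omega(2+C_1)+1$. For large $m$ we have $C_2m^{-2}\le\rho$ and $\gamma\mu\le1$, so \eqref{eq:block} applies. The block stays within $C_2m^{-2}$ of $z^l$, and its final distance from $z^l$ is at most
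\[
\bigl(\omega(2+C_1)\exp(-m/4)+1\bigr)m^{-2}\le2m^{-2}
\]
for large $m$. The claim follows by induction.

The last block has $\epsilon=1/m$. By Lemma~\ref{lem:rest}~ii), the phase therefore ends within $2m^{-2}+\phi(1/m)$ of $x^j$, and each of its iterates $a$ satisfies
\begin{equation}\label{eq:phase}
\|a-x^j\|\le C_2m^{-2}+(1+\omega)\|b-x^j\| .
\end{equation}

\textit{One epoch.} Define
\[
\eta_m=2m^{-2}+\phi(1/m)+\max_{y\in\A,\ |t-t'|\le1/m}\|x(y,t)-x(y,t')\| .
\]
The map in Lemma~\ref{lem:path} is uniformly continuous, so $\eta_m\to0$. Take $m$ so large that $\eta_m\le\rho_0$. The first phase starts at $o=x^0$. By induction on $j$, phase $j$ starts within $\eta_m$ of $x^j$. The epoch thus ends within $\eta_m$ of $x^m=a^*$, whatever its starting point.

\textit{Conclusion.} It follows that the starting points $o^m$ of the epochs tend to $a^*$. Since $x(a^*,t)=a^*$, uniform continuity gives $\max_t\|x(o^m,t)-a^*\|\to0$. By \eqref{eq:phase}, the intended profiles converge to $a^*$. The applied profiles in epoch $m$ differ from them by at most $2^{-m/4}D$, so they converge as well.
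\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate} and Corollary~\ref{cor:regret}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\mu=\beta\wl/2$, $\rho=1/(2\Lambda\kappa)$, and
\begin{equation}\label{eq:Mstar}
M_*=\max\Bigl\{8\omega\kappa(1+\kappa)\Lambda D,\ \frac{2}{\beta\wl}\log\bigl(8\omega(1+\kappa)\bigr)\Bigr\}.
\end{equation}
Consider an epoch $m$ so late that $M=M_m\ge M_*$ and $\gamma\mu\le1$. Let $o^m$ be its starting point and $x^j=x(o^m,j/M)$. Phase $j$ is a single block, for which $x^j$ is $(\mu,\rho)$-attracting by Lemma~\ref{lem:rest}~i). Apply Lemma~\ref{lem:block} with $z=x^j$, and let $Z_m$ be the largest of the $M$ resulting variables. Then
\begin{equation}\label{eq:Zm}
\E Z_m^2\le CM_m^5\,2^{-m/2}.
\end{equation}
Put $\theta=\omega\exp(-\mu M)$ and $\sigma=\max_j\|x^j-x^{j-1}\|$. Lemma~\ref{lem:path} and \eqref{eq:Mstar} give
\[
\theta\le\frac{1}{8(1+\kappa)},\qquad\sigma\le\frac{\rho}{4\omega},\qquad\sigma\le2(1+\kappa)\|o^m-a^*\| .
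\]

Suppose first that $Z_m\le\rho/(6\omega)$. Let $\Delta_j$ be the distance to $x^j$ at the end of phase $j$, with $\Delta_0=0$. We claim that $\Delta_j\le2\theta\sigma+2Z_m$. If this holds for $j-1$, then phase $j$ starts within $\Delta_{j-1}+\sigma\le2\sigma+2Z_m$ of $x^j$. Since $\omega(2\sigma+2Z_m)+Z_m\le\rho$, inequality \eqref{eq:block} applies. As $\theta\le1/2$, it gives
\[
\Delta_j\le\theta(\Delta_{j-1}+\sigma)+Z_m\le2\theta\sigma+2Z_m,
\]
which proves the claim. It also shows that the whole phase stays within $2\omega\sigma+3\omega Z_m$ of $x^j$. Now use $x^M=a^*$ and the second bound of Lemma~\ref{lem:path}. For every iterate $a$ of the epoch,
\begin{equation}\label{eq:epoch}
\|o^{m+1}-a^*\|\le\tfrac12\|o^m-a^*\|+CZ_m,\qquad
\|a-a^*\|\le C\bigl(\|o^m-a^*\|+Z_m\bigr).
\end{equation}
If instead $Z_m>\rho/(6\omega)$, both left sides are at most $D\le6\omega DZ_m/\rho$. So \eqref{eq:epoch} holds on every sample path.

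By \eqref{eq:Zm} and $M_m\le m$, the series $\sum_m\E Z_m^2$ converges. Thus $Z_m\to0$ almost surely, and \eqref{eq:epoch} gives almost sure convergence.

For the rate, let $y_m=(\E\|o^m-a^*\|^2)^{1/2}$. Minkowski's inequality gives
\[
y_{m+1}\le y_m/2+CM_m^{5/2}2^{-m/4}.
\]
Since $1/2<2^{-1/4}$ and $M_m$ is nondecreasing, $y_m=\bigO(M_m^{5/2}2^{-m/4})$. Adding the perturbation, which is at most $2^{-m/4}D$, we obtain
\[
\E\|\hat a^k-a^*\|^2=\bigO(M_m^5\,2^{-m/2})
\]
for each round $k$ of epoch $m$. This epoch has $2M_m2^m$ rounds, so $2^m\le k\le4M_m2^m$ for $m\ge2$. Hence $m\le\log_2k$ and $2^{-m/2}\le2M_m^{1/2}k^{-1/2}$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
The function $u_i$ is Lipschitz, and $u_i(y_i,a_{-i}^*)\le u_i(a^*)$ for all $y_i\in\A_i$. Hence $\mathcal{R}eg^{(i)}(K)\le C\sum_{k\le K}\|\hat a^k-a^*\|$. Both claims now follow from the theorems.
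\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonsep}}

The upper bound rests on the fact that losses can move the largest report only a little. Let $\bar F(y)=\int_y^\infty f$. For $n\ge2$ define $t_n$ by $\bar F(t_n)=1/n$, so that $t_n\sim(\log n)^{1/\alpha}$.

\begin{lemma}\label{lem:record}
Let Assumptions~\ref{ass:game} and~\ref{ass:floor} hold with $\alpha>1$, and let a profile $\hat a$ be played for $n\ge2$ rounds. Let $S_i$ be the maximum of $0$ and the reports delivered to player $i$ in these rounds. Then, conditionally on the past and on $\hat a$,
\[
\E\bigl(S_i-t_n-u_i(\hat a)\bigr)^2\le C(\log n)^{-2(1-1/\alpha)} .
\]
\end{lemma}

\begin{proof}
For bounded $n$ the left side is bounded, so we may assume $t_n>2\max|u_i|$. Let $W$ be the largest noise value among the delivered reports, with $W=-\infty$ if there is none. Put $\nu=\alpha(t_n/2)^{\alpha-1}$. By convexity, $(y+x)^\alpha\ge y^\alpha+\nu x$ for $y\ge t_n/2$ and $x\ge0$. Hence $\bar F(y+x)\le e^{-\nu x}\bar F(y)$ in this range. With \eqref{eq:model}, this gives
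\begin{align*}
\Prob(W>t_n+x)&\le n\bar F(t_n+x)\le e^{-\nu x}, &&x\ge0,\\
\Prob(W\le t_n-x)&\le\bigl(1-p\bar F(t_n-x)\bigr)^n\le\exp(-pe^{\nu x}), &&0\le x\le t_n/2 .
\end{align*}
On the event $\{W>t_n/2\}$ the error equals $W-t_n$. Integrating the two tails shows that this event contributes at most $C\nu^{-2}$. On its complement the error is at most $2t_n$ in absolute value, so the complement contributes at most $4t_n^2\exp(-pe^{\nu t_n/2})=\bigO(\nu^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonsep}]
i) In step $j=1,2,\dots$, put $\gamma_j=j^{-1/2}$ and $\delta_j^2=(\log(j+2))^{-(1-1/\alpha)}$. Player $i$ draws one perturbed action $\hat a_i$ as in \eqref{eq:play} and holds it for $n=j+2$ rounds. It then updates
\[
a_i^{j+1}=P_{\A_i}(a_i^j+\gamma_j\tilde g_i),\qquad\tilde g_i=\frac{d_i}{\delta_jr_i}(S_i-t_n)\lambda_i .
\]
By Lemma~\ref{lem:record}, $S_i-t_n$ estimates $u_i(\hat a)$ with conditional root mean square error at most $C\delta_j^2$. With \eqref{eq:spsa}, it follows that $\tilde g$ has conditional mean $g(a^j)+\bigO(\delta_j)$ and second moment at most $C/\delta_j^2$.

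Let $y_j=\E\|a^j-a^*\|^2$. We have $\ip{g(a)}{a-a^*}\le-\beta\|a-a^*\|^2$ on $\A$. Nonexpansiveness of the projection and Young's inequality give
\[
y_{j+1}\le(1-\beta\gamma_j)y_j+C\gamma_j\delta_j^2+C\gamma_j^2/\delta_j^2\le(1-\beta\gamma_j)y_j+C\gamma_j\delta_j^2,
\]
where the last step uses $\gamma_j=\bigO(\delta_j^4)$. For large $j$, unrolling from $\lfloor j/2\rfloor$ yields
\[
y_j\le D^2\exp(-\beta\sqrt j/2)+C\delta_{\lfloor j/2\rfloor}^2=\bigO(\delta_j^2).
\]
The rounds $k$ of step $j$ are of order $j^2$ and satisfy $\|\hat a^k-a^j\|\le\delta_jD$. This proves i).

ii) For $\eta\in(0,1]$ consider
\begin{equation}\label{eq:pair}
u^\pm(a)=-a^2\pm\eta^2\sin(a/\eta),\qquad a\in[-1,1].
\end{equation}
The second derivatives lie in $[-3,-1]$, and $|u^+-u^-|\le2\eta^2$. The maximizers are $\pm x_0\eta$, where $x_0\in(0,1/2)$ solves $2x_0=\cos x_0$. Write $f_\pm=f(y-u^\pm(a))$, and define the delivery probabilities
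\[
p^\pm(a,y)=\max\bigl\{p,\ \min\{1,f_\mp/f_\pm\}\bigr\}\in[p,1].
\]
Then
\begin{equation}\label{eq:match}
p^+f_+=p^-f_-=\min\{f_+,f_-\}\qquad\text{whenever }|\log(f_+/f_-)|\le\log(1/p).
\end{equation}
Choose
\[
T=(2\log k)^{1/\alpha},\qquad\eta^2=\min\Bigl\{1,\ \frac{\log(1/p)}{2\alpha(T+2)^{\alpha-1}}\Bigr\}.
\]
If $|y+a^2|\le T+1$, the mean value theorem gives $|\log(f_+/f_-)|\le2\eta^2\alpha(T+2)^{\alpha-1}$, so \eqref{eq:match} applies. Under either density, the remaining values of $y$ have mass at most $2\bar F(T)=\bigO(k^{-2})$.

The observation in one round is either a real number or the symbol ``lost''. The total variation distance between its two laws is at most $\int|p^+f_+-p^-f_-|\,dy=\bigO(k^{-2})$, uniformly in $a$. Coupling the two experiments round by round, we see that the two laws of $\hat a^k$ are within $1/2$ in total variation for large $k$. Hence
\[
\Prob_+(\hat a^k\le0)+\Prob_-(\hat a^k>0)\ge1/2 .
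\]
In one of the two games the mean square error is therefore at least $x_0^2\eta^2/4$, which has the claimed order.

iii) For $\alpha=1$, the number $\eta$ above does not depend on $k$, and $|\log(f_+/f_-)|\le2\eta^2\le\log(1/p)$ for all $a$ and $y$. By \eqref{eq:match}, the observation laws coincide at every action.
\end{proof}

\begin{rem}\label{rem:half}
The pair \eqref{eq:pair} also gives the known barrier $k^{-1/2}$ (cf.~\cite{shamir}) in the form needed here. Take standard Gaussian noise, no losses, and $\eta^2=k^{-1/2}/2$. The Kullback--Leibler divergence over $k$ rounds is at most $k(2\eta^2)^2/2=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So the mean square error is at least $x_0^2k^{-1/2}/8$ in one of the two games.
\end{rem}

\section{The Application to Fog Computing}\label{sec:fog}

We check the assumptions analytically for a linear-price version of the resource market in \cite{liu}. Provider $i$ chooses, from a box, the quantities $a_i$ that it supplies to $d_i$ distinct markets. The columns of $W_i$ are the unit vectors of these markets, so the total supply is $Wa=\sum_iW_ia_i$. Prices are $\bar P-\Xi Wa$, where $\Xi$ is diagonal with entries at least $\beta>0$. With a convex cost $\mathcal C_i$ that has a Lipschitz gradient, the profit is
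\[
u_i(a)=\ip{\bar P-\Xi Wa}{W_ia_i}-\mathcal C_i(a_i).
\]
Assumption~\ref{ass:game} holds, and for $e=a-a'$,
\[
\ip{g(a)-g(a')}{e}\le-\ip{\Xi We}{We}-\sum_i\ip{\Xi W_ie_i}{W_ie_i}\le-\beta\|e\|^2 .
\]

Suppose that profit reports carry Gaussian noise of unknown variance. A privacy filter withholds every report above a confidential level $\bar y_i$. The other reports cross a congested network and arrive with probability $\exp(-\ip{\nu_i}{Wa})$, where the vector $\nu_i\ge0$ is unknown. Assumption~\ref{ass:sep} holds with this probability as $q_i$ and with $s_i(y)=\mathbf 1\{y\le\bar y_i\}$. By Theorem~\ref{thm:rate}, the providers can learn the equilibrium at rate $\bigO(k^{-1/2})$. This remains true when the equilibrium profits lie above the levels $\bar y_i$, so that most reports near the equilibrium are withheld. Only the constants are affected.

\section{Conclusion}\label{sec:concl}

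We studied bandit learning in monotone games when the loss of a report depends on the actions and on the report itself. If the dependence is separable and the noise is log-concave, comparisons combined with continuation give almost sure convergence, and the optimal rate $k^{-1/2}$ under strong monotonicity. Without separability, the tail of the noise determines the rate: it is $(\log k)^{-1/2}$ for Gaussian noise, and learning is impossible for Laplace noise. The algorithm relies on a shared round counter and on a loss mechanism that does not change over time. We have not optimized the dependence of the constants on the dimension or on the delivery probabilities, and games that are merely monotone remain open.

\end{document}
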